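\documentclass[10pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bff}{\mathbf f}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\mathbf n}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Flux least squares and the entropy solution]{Flux least squares does not select the
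entropy solution: $H(\divv)$-conforming methods for the Burgers equation and a penalty that
restores the selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $H(\divv)$-conforming least-squares method of De Sterck, Manteuffel, McCormick and Olson
for scalar conservation laws, recently carried over to de Rham neural classes, uses no
viscosity and no entropy condition. Computations since 2005 have indicated that it nevertheless
converges to the entropy solution. We prove that its minimizers in general do not. For the
Burgers equation with a decreasing ramp as initial datum, and a final time slightly beyond the
breaking time, the discrete minimizers stay at a positive $L^1$ distance from the entropy
solution, already in the region where that solution is classical. This holds for lowest-order
Raviart--Thomas elements on uniform square meshes when the ramp has small amplitude, and for
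elements of every higher order on every quasi-uniform family of meshes. At lowest order we also
prove that the minimizers are strongly precompact, with no boundedness assumption, so that in
this example all their limits are wrong weak solutions. Finally we show that a small
time-weighted $L^2$ penalty repairs the method. The penalized minimizers converge to the entropy
solution, at an explicit rate, for every conforming trial class that can approximate it,
including neural classes.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A scalar conservation law states that a space-time vector field is divergence free. For the
Burgers equation
\begin{equation}\label{burgers}
 \p_tu+\p_x(u^2/2)=0
\end{equation}
this field is $\bff(u)=(u,u^2/2)$, and it belongs to $H(\divv)$ even when $u$ has shocks.
De Sterck, Manteuffel, McCormick and Olson \cite{DMMO} based a least-squares method on this
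fact. They introduce the flux as a second unknown $\btau\in H(\divv)$ and minimize
\[
 \cJ(\btau,v)=\|\divv\btau\|^2+\|\btau-\bff(v)\|^2+\text{inflow terms}
\]
over conforming finite element spaces. The method needs no upwinding, limiter or artificial
viscosity. Since it is a plain minimization, it also applies to neural networks: Zhang
\cite[Section~9]{Zhang} minimizes the same functional over de Rham neural classes.

\subsection{The selection problem}

Every bounded weak solution with the given data is a zero of $\cJ$. If the method finds the
entropy solution, the choice must therefore be made by the discretization. The computations of
\cite{DMMO} indicate that it does find it. Kalchev and Manteuffel \cite{KM} observe the same for
a closely related functional and leave a proof for future work. The conservation theorems in
\cite{DMMO,KM,Zhang} are of Lax--Wendroff type: they assume strong convergence and conclude that
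the limit is a weak solution. Two questions remain. Do the discrete minimizers converge
strongly, and is their limit the entropy solution?

We answer the second question in the negative. Take the ramp
\begin{equation}\label{ramp}
 u_0(x)=\max\{-s,\min\{s,-x\}\},\qquad 0<s\le\tfrac12 ,
\end{equation}
which steepens into a stationary shock at time $1$. If the final time $T$ is less than $1$, the
minimizers $v_h$ converge to the solution $u$ (Proposition~\ref{prop:lipschitz}). If $T$ is
slightly larger than $1$, then
\[
 \liminf_{h\to0}\int_0^1\!\!\int_{-1}^1|v_h-u|\,dx\,dt>0
\]
(Theorem~\ref{thm:main}). This holds for the lowest-order method on square meshes when $s$ is
small, and for all higher-order methods and all $s$ in \eqref{ramp}. The error is measured
before the shock exists, so the limit of the method at a given time depends on how far the
computation is continued.

The first question has a positive answer at lowest order: subsequences of minimizers converge
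strongly to weak solutions (Theorem~\ref{thm:compact}). Moreover, the defect can be removed
without leaving the least-squares framework. After adding $\eps\int(T-t)v^2$ to $\cJ$, the
minimizers over any conforming class satisfy an error estimate with respect to the entropy
solution (Theorem~\ref{thm:penalty}).

\subsection{The cost of a shock}

The following picture guides the proofs. A continuous finite element function replaces a shock
by a layer, and the layer contributes an amount of order $h$ to $\cJ$. The method therefore
prefers the weak solution whose shocks are cheapest. If the cost were exactly the entropy
production, one would expect the entropy solution to win, in view of \cite{BR,Pol}. But the cost
depends on the elements.

For the ramp, the formation of the large shock can be postponed. One inserts a few very weak
inadmissible jumps, which break the compression wave into many small admissible shocks. These
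dissipate almost the same amount of entropy as the large shock would have done. For
higher-order elements small shocks are much cheaper per unit of dissipation than large ones.

At lowest order the comparison is critical, because the two costs agree to leading order in $s$.
With $T=1+\Delta$ we show that the small shocks cost at most
\[
 \frac{h\Delta}{\sqrt{12}}\Bigl(\frac43s^3-\frac2{15}s^5+O(s^7)\Bigr)
\]
when $\Delta$ is small. Every sequence converging to the entropy solution costs at least the
same expression with $O(s^7)$ replaced by $cs^5$, $c>0$. The lower bound has to distinguish one
large shock from many small ones with the same dissipation, which an entropy balance cannot do.
We obtain it by following the maxima of the tilted potential of the flux, and by proving a
one-dimensional inequality at these maxima (Lemma~\ref{lem:static}).

\subsection{Related work and outline}

Convergence in $L^2$ is proved in \cite{KM} under additional inf-sup and approximation
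hypotheses. The least-squares network method of \cite{CCL} is also reported to compute the
physical solution without special treatment. Failures of least squares for the \emph{strong}
residual are studied in \cite{ETO}; there the limit need not solve the equation at all. Neural
methods with proved convergence to the entropy solution build entropy inequalities into the loss
\cite{DMM,CLL}.

After division by $h$, the lowest-order functional resembles the Aviles--Giga energy and its
analogues for conservation laws. Lower bounds by entropies and compactness for such energies are
due to \cite{JK,ADM,DKMO,Pol,BBMN}. Our compactness proof combines this point of view with the
method of Murat and Tartar \cite{Murat,Tartar}, which was applied to stabilized space-time finite
elements in \cite{JS}. The smoothing in Section~\ref{sec:upper} is modeled on Hopf's formula
\cite{Hopf}. The penalty rests on the classical fact that the viscosity solution of a convex
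Hamilton--Jacobi equation is the largest subsolution \cite{Lions}. Minimizing the time integral
of the energy over weak solutions is an idea of Brenier \cite{Brenier}, and time weights appear
in that context in \cite{Vor}.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:positive} proves the two
convergence results for it. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the
upper bounds, which are combined in Theorem~\ref{thm:main}. Section~\ref{sec:penalty} treats the
penalty.

\section{The flux least-squares method}\label{sec:method}

\subsection{Problem and discretizations}

Let $I=(-1,1)$ and $Q=(0,T)\times I$, with variables $(t,x)$. Let $\Gamma$ be the union of the
sides $t=0$ and $x=\pm1$. We write $\divv\btau=\p_t\tau_1+\p_x\tau_2$ and
$\curl\psi=(\p_x\psi,-\p_t\psi)$. The $L^2$ norm is $\|\cdot\|$, and $*$ is convolution in $x$.

\begin{assum}\label{assum}
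The function $u$ is the entropy solution of the Cauchy problem for \eqref{burgers} with a bounded
Lipschitz datum. It is a positive constant near the side $x=-1$ of $\overline Q$ and a negative
constant near the side $x=1$.
\end{assum}

Thus $\Gamma$ is the inflow boundary. By the standard theory \cite{Dafermos}, $u$ is bounded,
locally $BV$, and Lipschitz near $\Gamma$. It satisfies $\p_xu\le C$, so the variation of
$u(t,\cdot)$ on $I$ is bounded uniformly in $t$. For fixed weights $w_1>0$ and $w_2\ge0$ let
\begin{equation}\label{J}
 \cJ(\btau,v):=\|\divv\btau\|^2+\|\btau-\bff(v)\|^2
 +w_1\|(\btau-\bff(u))\cdot\bn\|_{L^2(\Gamma)}^2+w_2\|v-u\|_{L^2(\Gamma)}^2 .
\end{equation}
Only the data $u|_\Gamma$ enter. A pair $(\btau,v)\in H(\divv;Q)\times L^4(Q)$ is
\emph{admissible} if the traces in \eqref{J} are defined and square integrable.

Let $S_j$ be the continuous Lagrange space of degree $j$, with tensor-product polynomials on
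rectangles. We minimize $\cJ$ over spaces $\Sigma_h\times V_h$ of one of two kinds.
\begin{itemize}
\item[(D0)] \emph{Lowest order.} The mesh consists of equal rectangles with sides $h$ in $x$ and
$h_t$ in $t$, where $h_t/h$ is bounded above and below; squares are included. We take $V_h=S_1$
and $\curl S_1\subset\Sigma_h\subset RT_0$. The two extreme choices are the potential form and
the flux form of the method.
\item[(D1)] \emph{Higher order.} The meshes are conforming, shape regular and quasi-uniform, and
consist of triangles or rectangles. The spaces $\Sigma_h\subset H(\divv;Q)$ and
$V_h\subset C(\overline Q)$ consist of piecewise polynomials of bounded degree, with
$\Sigma_h\supset\curl S_2$ and $V_h\supset S_1$. This includes $RT_k\times S_j$ for all
$k,j\ge1$.
\end{itemize}

\begin{defn}[discrete minimizers]
Pairs $(\btau_h,v_h)\in\Sigma_h\times V_h$ are \emph{discrete minimizers} if
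$\cJ(\btau_h,v_h)\le\inf_{\Sigma_h\times V_h}\cJ+o(h)$ as $h\to0$. Exact minimizers are a special
case.
\end{defn}

For an admissible pair we write
\[
 \be=(e_1,e_2):=\btau-\bff(v),\qquad E(t):=\|\be(t,\cdot)\|_{L^\infty(I)} .
\]

\begin{lem}[approximation and inverse estimate]\label{lem:basic}
In both cases there are pairs in $\curl S_1\times S_1$ with $\cJ+\|v-u\|^2\le Ch$. If $u$ is
Lipschitz on $Q$, the bound is $Ch^2$. Every pair in $\Sigma_h\times V_h$ satisfies
\begin{equation}\label{Ebound}
 \int_0^TE(t)^2\,dt\le C\cJ(\btau,v)/h ,
\end{equation}
where $C$ depends only on the degree and the mesh constants.
\end{lem}

\begin{proof}
Let $\psi^*$ be a Lipschitz function with $\curl\psi^*=\bff(u)$. Since the datum is Lipschitz,
$u$ and $\psi^*$ extend as solutions to small negative times. Mollify both at scale $h$ and
interpolate in $S_1$. The errors in $\curl\psi^*$ and in $u$ are uniformly bounded. They are
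$O(h)$ in $L^1(Q)$ because $u\in BV$, and $O(h)$ pointwise on $\Gamma$. This gives the first
bound. If $u$ is Lipschitz, direct interpolation has pointwise errors $O(h)$.

On each element $\be$ is a polynomial of bounded degree, so its maximum is at most $Ch^{-1}$
times its $L^2$ norm there. Each element meets a time interval of length at most $Ch$. Summing
over the elements gives \eqref{Ebound}.
\end{proof}

\subsection{The potential of the flux}

For an admissible pair let $b(t,x):=\int_{-1}^x\divv\btau(t,y)\,dy$. The field $\btau-(0,b)$ is
divergence free, so it equals $\curl\psi$ with $\psi\in H^1(Q)$:
\begin{equation}\label{psi}
 \p_x\psi=\tau_1,\qquad \p_t\psi=-\tau_2+b .
\end{equation}
Let $\phi:=\psi-\psi^*$. Up to sign, the tangential derivative of $\phi$ on $\Gamma$ is
$(\btau-\bff(u)-(0,b))\cdot\bn\in L^2(\Gamma)$. We fix the additive constant by $\phi(0,-1)=0$.

\begin{lem}[one-sided stability]\label{lem:potential}
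With $\rho:=ue_1-e_2+b$,
\begin{equation}\label{phi}
 \p_x\phi=v-u+e_1,\qquad \p_t\phi=-\tfrac12(v^2-u^2)-e_2+b,\qquad
 \p_t\phi+u\,\p_x\phi+\tfrac12(v-u)^2=\rho .
\end{equation}
Moreover, with $\phi_+=\max\{\phi,0\}$,
\begin{gather}
 \|\phi\|_{L^\infty(\Gamma)}+\|b\|_{L^2_tL^\infty_x}+\|\rho\|
 +\sup_t\|\phi_+(t)\|_{L^1(I)}\le C\cJ^{1/2},\label{onesided}\\
 \|\p_x\phi_+\|^2\le C(\cJ^{1/2}+\cJ).\label{onesided2}
\end{gather}
\end{lem}

\begin{proof}
The identities and the first three bounds follow from the definitions. Multiply the last identity
in \eqref{phi} by the indicator of $\{\phi>0\}$ and integrate over $I$. Integration by parts and
$\p_xu\le C$ give
\[
 \frac d{dt}\int_I\phi_++\frac12\int_{\{\phi>0\}}(v-u)^2\,dx
 \le C\int_I\phi_++C\cJ^{1/2}+\int_I|\rho| .
\]
Gronwall's lemma and the first identity in \eqref{phi} give the remaining bounds.
\end{proof}

For finite element pairs $\psi$ is Lipschitz, and we shall use the following envelope rule. Let
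$K\in C^1_c(\R)$. At each Lebesgue point of $t\mapsto\p_t\psi(t,\cdot)\in L^1(I)$, the function
$K*\psi$ is differentiable in $t$ at all $x$ simultaneously. Its maximum over a fixed compact
interval is therefore a Lipschitz function of $t$ whose derivative, for almost every $t$, is
$K*\p_t\psi$ at any maximum point. The same holds for minima, and after adding a smooth function.

\section{Convergence without an entropy condition}\label{sec:positive}

\subsection{Lipschitz solutions}

\begin{prop}[convergence before shocks form]\label{prop:lipschitz}
Let $u$ be Lipschitz on $Q$. In both cases {\rm(D0)} and {\rm(D1)}, every discrete pair satisfies
\[
 \|v-u\|^2\le C\bigl((\cJ/h)^{1/2}+\cJ/h\bigr).
\]
In particular, discrete minimizers converge to $u$ in $L^2(Q)$.
\end{prop}

\begin{proof}
Let $K\ge0$ be a mollifier supported in $[-a,a]$, and consider the minimum of $K*\phi$ over
$|x|\le1-a$. The pair is fixed, and $o(1)$ refers to $a\to0$. At $t=0$ and at the two endpoints,
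$K*\phi\ge-C\cJ^{1/2}-o(1)$. At an interior minimum $K*\p_x\phi=0$. Since $v-u$ is continuous,
\eqref{phi} then gives $|v-u|\le E(t)+o(1)$ within distance $a$ of that point, and hence
\[
 K*\p_t\phi\ge-C(E+E^2)-\|b(t)\|_{L^\infty}-o(1).
\]
By the envelope rule and \eqref{Ebound}, $\phi\ge-C((\cJ/h)^{1/2}+\cJ/h)$ on $Q$. Together with
\eqref{onesided}, this bounds $\sup_t\|\phi(t)\|_{L^1}$ by the same quantity. Now integrate the
last identity in \eqref{phi} over $Q$, and integrate $u\,\p_x\phi$ by parts. For discrete
minimizers $\cJ=o(h)$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Compactness at lowest order}

In case (D0) the functional controls a derivative that it does not contain.

\begin{lem}[hidden gradient bound]\label{lem:gradient}
In case {\rm(D0)}, every discrete pair satisfies $h\|\nabla v\|\le C\cJ^{1/2}$.
\end{lem}

\begin{proof}
On each rectangle $\p_x\tau_1=\p_t\tau_2=0$. Hence
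\[
 \p_xv=-\p_xe_1,\qquad v\,\p_tv=-\p_te_2,\qquad \p_tv+v\,\p_xv=\divv\btau-\divv\be .
\]
Use the second identity where $|v|\ge1$ and the third where $|v|\le1$. This gives
$|\nabla v|\le C(|\nabla\be|+|\divv\btau|)$, and the inverse inequality for $\be$ finishes the
proof.
\end{proof}

\begin{thm}[unconditional convergence to weak solutions]\label{thm:compact}
In case {\rm(D0)}, let $\cJ(\btau_h,v_h)\le Ch$, as holds for discrete minimizers. Every sequence
$h\to0$ has a subsequence along which $v_h\to\bar u$ in $L^1(Q)$ and in $L^2((0,t)\times I)$ for
all $t<T$. The limit is a weak solution with the given data:
\[
 \int_Q\bff(\bar u)\cdot\nabla\chi=\int_\Gamma\chi\,\bff(u)\cdot\bn
 \qquad\text{for all $\chi\in C^1(\overline Q)$ vanishing near $t=T$.}
\]
\end{thm}

\begin{proof}
We drop the index $h$. Let $\eta'$ be Lipschitz, $q'(\xi)=\xi\eta'(\xi)$ and $\Phi=(\eta,q)$.
Since $\divv\Phi(v)=\eta'(v)\divv\bff(v)$, the field $\mathbf G:=\Phi(v)+\eta'(v)\be$ satisfies
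\begin{equation}\label{entropy}
 \divv\mathbf G=\eta'(v)\divv\btau+\eta''(v)\nabla v\cdot\be .
\end{equation}
The last term is bounded in $L^1(Q)$ by Lemma~\ref{lem:gradient}.

\emph{Integrability.} Take $\eta=v_+^2/2$ and $q=v_+^3/3$. Then
\[
 G_1=v_+\tau_1-v_+^2/2\le\tau_1^2/2,\qquad G_2=v_+\tau_2-v_+^3/6\le|\tau_2|^{3/2}.
\]
Test \eqref{entropy} with $(T-t)(1-x)$. The boundary terms on $t=0$ and $x=-1$ are bounded above,
because $\btau\cdot\bn$ is bounded in $L^2(\Gamma)$. We obtain
\[
 \int_Q\Bigl((1-x)\frac{v_+^2}2+(T-t)\frac{v_+^3}3\Bigr)
 \le C+\int_Qv_+\Bigl((1-x)|e_1|+(T-t)\bigl(|e_2|+2|\divv\btau|\bigr)\Bigr).
\]
Young's inequality absorbs $v_+$ on the right. The reflection $(x,v)\mapsto(-x,-v)$ treats the
negative part. Hence $\int_Q(T-t)|v|^3\le C$, and $v$ is bounded in $L^p(Q)$ for $p<3/2$.

\emph{Compactness.} Pass to a subsequence that generates a Young measure $\mu_{t,x}$. If
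$\eta'\in C_c^\infty(\R)$, then $\Phi(v)$ is uniformly bounded. By \eqref{entropy},
$\divv\Phi(v)$ is the sum of a term tending to zero in $H^{-1}$ and a term bounded in $L^1$. It
is therefore precompact in $H^{-1}_{\rm loc}$ by Murat's lemma \cite{Murat}. Apply the div--curl
lemma \cite{Tartar} to the two pairs with $\eta'=\zeta(\xi)$ and $\eta'=\xi\zeta(\xi)$, where
$0\le\zeta\in C_c^\infty(\R)$. It gives, for almost every $(t,x)$,
\[
 \iint\Bigl[\int_a^c\zeta\,d\xi\int_a^c\xi^2\zeta\,d\xi
 -\Bigl(\int_a^c\xi\zeta\,d\xi\Bigr)^2\Bigr]\,d\mu_{t,x}(a)\,d\mu_{t,x}(c)=0 .
\]
By the Cauchy--Schwarz inequality the bracket is positive unless $\zeta$ vanishes between $a$ and
$c$. Countably many choices of $\zeta$ show that $\mu_{t,x}$ is a Dirac mass. Thus $v_h$
converges in measure, and the integrability bounds give the stated convergence. Then
$\btau_h\to\bff(\bar u)$ in $L^1((0,t)\times I)$ for $t<T$, and we pass to the limit in Green's
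formula for $\btau_h$.
\end{proof}

\section{The cost of a shock I: lower bounds}\label{sec:lower}

In this section and the next, the datum is the ramp \eqref{ramp} and $T=1+\Delta$ with
$0<\Delta\le\frac14$. Assumption~\ref{assum} holds, and we may take
\[
 \psi^*=\min_{|\xi|\le s}\ell_\xi,\qquad \ell_\xi(t,x):=\xi x+\tfrac12\xi^2(1-t).
\]
For $t\ge1$ this is $-s|x|-s^2(t-1)/2$. We write
\[
 Q_1:=(0,1)\times I,\qquad \lambda:=12^{-1/2},\qquad H(s):=\tfrac43s^3-\tfrac2{15}s^5 .
\]
Throughout this section $(\btau_h,v_h)$ is a sequence of discrete pairs with
\begin{equation}\label{hyp}
 \cJ(\btau_h,v_h)\le Ch,\qquad v_h\to u\ \text{ in }L^1(Q_1),
\end{equation}
and $\psi_h$ is the potential \eqref{psi}.

\subsection{The flux at the maxima of the potential}

\begin{lem}[excess flux]\label{lem:maxima}
Let $K_h\in C_c^1(\R)$ have supports shrinking to $0$ and $\|K_h\|_{L^1}\le3$. Assume that
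\begin{equation}\label{kernelhyp}
 K_h*\psi_h-\psi_h\to0\quad\text{uniformly on }[0,T]\times[-\tfrac12,\tfrac12].
\end{equation}
Let $0<s'<s$. Along a subsequence there are open sets $A_h\subset(1-\Delta,T)\times(-s',s')$ and
Borel maps $x_h:A_h\to(-\frac12,\frac12)$ such that $(K_h*\tau_{h,1})(t,x_h(t,\xi))=\xi$ and,
uniformly for $|\xi|<s'$,
\begin{equation}\label{excess}
 \int_{\{t:(t,\xi)\in A_h\}}\Bigl((K_h*\tau_{h,2})(t,x_h(t,\xi))-\frac{\xi^2}2\Bigr)dt
 \longrightarrow D_\xi:=\frac\Delta2(s^2-\xi^2).
\end{equation}
\end{lem}

\begin{proof}
By \eqref{onesided} and \eqref{onesided2}, $(\phi_h)_+\to0$ in $L^2_tL^\infty_x$. By \eqref{phi},
$\p_t\phi_h\le s^2/2+E+\|b(t)\|_{L^\infty}$, and the right side is bounded in $L^2(0,T)$.
Averaging over the times in $(t-a,t)$ gives
\[
 \phi_h(t,x)\le a^{-1/2}\|(\phi_h)_+\|_{L^2_tL^\infty_x}+Ca^{1/2},\qquad 0<a\le\tfrac12\le t .
\]
Hence $\psi_h\le\psi^*+o(1)$ uniformly for $t\ge\frac12$. Also $\p_x\phi_h\to0$ in $L^1(Q_1)$ and
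$\phi_h\to0$ on $\Gamma$. So, along a subsequence, $\phi_h(t_0,\cdot)\to0$ uniformly for some
$t_0\in(1-\Delta,1)$.

Let $n_\xi(t):=\max_{|x|\le1/2}(K_h*\psi_h-\ell_\xi)(t,x)$. The maximum of $\psi^*-\ell_\xi$ is
$0$ at time $t_0$ and $-D_\xi$ at time $T$. Thus, uniformly in $\xi$,
\begin{equation}\label{ends}
 n_\xi(t_0)=o(1),\qquad n_\xi(T)\le-D_\xi+o(1).
\end{equation}
At $x=\pm\frac12$ and for $t\ge t_0$, since $2D_\xi\le(s-|\xi|)/4$,
\[
 \psi^*-\ell_\xi\le\ell_{\mp s}-\ell_\xi\le-\tfrac12(s-|\xi|)+D_\xi\le-D_\xi-\tfrac14(s-s').
\]
Let $A_h:=\{(t,\xi):t_0<t<T,\ |\xi|<s',\ n_\xi(t)>-D_\xi\}$, and let $x_h$ be the smallest
maximum point. For small $h$ this point is interior on $A_h$, so $K_h*\tau_{h,1}=\xi$ there. The
envelope rule and \eqref{psi} give $-n_\xi'=K_h*\tau_{h,2}-\xi^2/2-K_h*b$ at $x_h$. Integrate the
derivative of $\max\{n_\xi,-D_\xi\}$ over $(t_0,T)$, and use \eqref{ends} and \eqref{onesided}.
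\end{proof}

\subsection{Elements of arbitrary order}

\begin{prop}[a large shock has positive cost]\label{prop:lower1}
Under \eqref{hyp}, $\liminf\cJ(\btau_h,v_h)/h\ge cs^4\Delta$, where $c>0$ depends only on the
degree and the mesh constants.
\end{prop}

\begin{proof}
Pass to a subsequence that realizes the lower limit. Let $K_h\ge0$ be a mollifier so narrow that
$v_h$ and $\psi_h$ oscillate by at most $h$ on translates of its support. Apply
Lemma~\ref{lem:maxima} with $\xi=0$. From $K_h*\tau_{h,1}=0$ at $x_h$ we get $|v_h|\le E+h$ on
the support of $K_h(x_h-\cdot)$. Hence $K_h*\tau_{h,2}\le E+E^2+h^2$ at $x_h$. With
$M:=\int_0^TE^2$, \eqref{excess} gives $s^2\Delta/2\le(2\Delta M)^{1/2}+M+o(1)$. Therefore
$M\ge s^4\Delta/32-o(1)$, and \eqref{Ebound} applies.
\end{proof}

\subsection{The lowest order}

At lowest order we need the exact coefficient of $s^3$ and a strict gain in the coefficient of
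$s^5$. Both come from an inequality on a single time level, which we state for mesh size one.

\begin{lem}[one-dimensional inequality]\label{lem:static}
There are $\kappa\in(0,\frac12]$, $s_1>0$ and $K\in C_c^2(\R)$, with $\int K=1$ and
$\|K\|_{L^1}\le3$, such that the following holds for $0<s\le s_1$. On the grid $\mathbb Z$, let
$U$ be piecewise constant and let $v$ be continuous and piecewise linear. Suppose that $U=v$
outside a bounded interval and that $e:=G-v^2/2\in L^2(\R)$. Let $S\subset(-s,s)$ be a Borel set
and $\xi\mapsto x_\xi$ a Borel map on $S$ with $(K*U)(x_\xi)=\xi$. Then, with
$\omega(\xi):=1-(1-\kappa)\xi^2/2$,
\begin{equation}\label{static}
 2\lambda\int_S\omega(\xi)\Bigl((K*G)(x_\xi)-\frac{\xi^2}2\Bigr)d\xi
 \le\|U-v\|^2+\|e\|^2+\frac{\lambda\kappa}{30}s^5 .
\end{equation}
\end{lem}

\begin{proof}
The constants $C$ are absolute until the last step. We fix $\kappa$ first, then an integer $m$,
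and then $s_1$.

\emph{The kernel.} Let $\beta$ be the cubic B-spline with Fourier transform
$\widehat\beta(k)=\bigl(\sin(mk/2)/(mk/2)\bigr)^4$, and let $K:=2\beta-\beta*\beta$. Then
$\widehat K=1-(1-\widehat\beta)^2\in[0,1]$. So convolution with $K$ is a contraction on $L^2$,
$\int K=1$, and the first two moments of $K$ vanish. The integer translates of $\beta$ sum to
$1$, so $\sum_j|K(x-j)|\le3$. For $|\theta|\le\pi$ and integers $n\ne0$,
\begin{equation}\label{Khat}
 \widehat K(\theta)\le\frac C{m^2\theta^2},\qquad
 \widehat K(\theta+2\pi n)\le\frac{C\theta^2}{m^2n^4}.
\end{equation}

\emph{Linear estimates.} Let $d_j$ be the jump of $U$ at $j$; finitely many are nonzero. Put
$\widehat d(k)=\sum_jd_je^{-ijk}$ and
\[
 X^2:=\sum_jd_j^2,\qquad Y^2:=\sum_j(d_{j+1}-d_j)^2,\qquad \Lambda:=\max_j|d_j| .
\]
Let $\bar v$ be the continuous piecewise linear function for which $U-\bar v\in L^2$ is
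orthogonal to all hat functions. With $Z:=\|v-\bar v\|$ we have $\|U-v\|^2=\|U-\bar v\|^2+Z^2$.
The slopes $a_j$ of $\bar v$ on $(j,j+1)$ satisfy
\begin{equation}\label{slopes}
 \tfrac16(a_{j-1}+4a_j+a_{j+1})=\tfrac12(d_j+d_{j+1}).
\end{equation}
Consequently the Fourier transform of $U-\bar v$ is
\begin{equation}\label{symbol}
 \frac{\widehat d(k)}{ik}\Bigl(1-\frac{\sin k}{kM(k)}\Bigr),\qquad
 M(k):=1-\tfrac23\sin^2(k/2).
\end{equation}
The sums of $k^{-2}$, $k^{-3}$ and $k^{-4}$ over $k\in\theta+2\pi\mathbb Z$ are
\[
 \frac1{4\sin^2(\theta/2)},\qquad\frac{\cos(\theta/2)}{8\sin^3(\theta/2)},\qquad
 \frac{M(\theta)}{16\sin^4(\theta/2)} .
\]
Inserting them in Parseval's identity, and using $1/M\ge1+\frac23\sin^2(\theta/2)$, we find
\begin{equation}\label{projection}
 \|U-\bar v\|^2=\frac{\lambda^2}{2\pi}\int_{-\pi}^\pi\frac{|\widehat d(\theta)|^2}{M(\theta)}\,d\theta
 \ge\lambda^2\bigl(X^2+\tfrac16Y^2\bigr).
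\end{equation}
The bracket in \eqref{symbol} is bounded, and it is $O(k^4)$ as $k\to0$. By \eqref{Khat},
\begin{equation}\label{linear}
 \|(K*U)'\|^2\le X^2+Cm^{-4}Y^2,\qquad
 \|K*(U-\bar v)\|+\|K*(U-\bar v)\|_{L^\infty}\le Cm^{-2}Y .
\end{equation}
We take $m$ so large that $m^{-4}\le\kappa$ and $\|(K*U)'\|^2\le X^2+Y^2/12$.

\emph{The remainder.} Let $p(\xi):=|(K*U)'(x_\xi)|$. Then $p\le3\Lambda$, and $p>0$ almost
everywhere on $S$ by Sard's lemma. The area formula gives, for continuous $g$,
\begin{equation}\label{area}
 \int_S\frac{g(x_\xi)^2}{p(\xi)}\,d\xi\le\|g\|^2 .
\end{equation}
In particular $P^2:=\int_Sp\,d\xi$ is at most $\|(K*U)'\|^2$; it is also at most $6s\Lambda$.
Define $R\ge0$ by $R^2:=X^2+Y^2/6-P^2\ge Y^2/12$. By \eqref{projection},
\begin{equation}\label{L}
 L:=\|U-v\|^2+\|e\|^2\ge\lambda^2P^2+\lambda^2R^2+Z^2+\|e\|^2 .
\end{equation}
We have $\Lambda^2\le2XY$ and $X^2\le P^2+R^2\le6s\Lambda+R^2$. Therefore
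\begin{equation}\label{Lambda}
 \Lambda\le C(s^{1/3}R^{2/3}+R).
\end{equation}

\emph{The main terms.} Let $\zeta:=K*(v-U)$ and $c:=K*(v^2)-(K*v)^2$. At $x_\xi$ we have
$K*v=\xi+\zeta$, so
\[
 K*G-\frac{\xi^2}2=K*e+\xi\,K*(v-\bar v)+\xi\,K*(\bar v-U)+\frac{c+\zeta^2}2 .
\]
Let $I_1,\dots,I_4$ be the contributions of these four terms to the left side of \eqref{static}.
Young's inequality and \eqref{area} give
\[
 I_1+I_2\le\|e\|^2+(1-\kappa)Z^2
 +\lambda^2\int_S\omega^2\Bigl(1+\frac{\xi^2}{1-\kappa}\Bigr)p\,d\xi .
\]
For $s^2\le\kappa$ the factor in front of $p$ is at most $1+C\kappa s^2$; this is the reason for
the choice of $\omega$. By \eqref{area} and \eqref{linear},
\[
 I_3\le CsPm^{-2}Y\le\tfrac14\lambda^2R^2+C\kappa s^2P^2 .
\]
By \eqref{Lambda} and Young's inequality,
\[
 C\kappa s^2P^2\le C\kappa(s^{10/3}R^{2/3}+s^3R)\le\tfrac14\lambda^2R^2+C\kappa^{3/2}s^5 .
\]
Fix $\kappa$ so that the last term is at most $\lambda\kappa s^5/60$. Then \eqref{L} yields
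\begin{equation}\label{mainterms}
 I_1+I_2+I_3\le L-\tfrac12\lambda^2R^2-\kappa Z^2+\lambda\kappa s^5/60 .
\end{equation}

\emph{The commutator.} Constants may now depend on $\kappa$ and $m$. Put $B:=R+Z$. By
\eqref{linear}, $|\zeta|\le CB$. The system \eqref{slopes} is diagonally dominant, and the nodal
values of $v-\bar v$ are bounded by $CZ$. So the slopes of $v$ are bounded by $C(\Lambda+B)$, and
the differences of consecutive slopes by $CB$. Now
\[
 c(x)=\frac12\iint K(y)K(z)\bigl(v(x-y)-v(x-z)\bigr)^2dy\,dz .
\]
On the support of the integrand $v(x-y)-v(x-z)=a(z-y)+O(B)$, where $a$ is a one-sided slope of
$v$ at $x$. The term $a^2(z-y)^2$ integrates to zero by the moment conditions. Hence
$|c|\le C(\Lambda+B)B$, and by \eqref{Lambda}
\[
 I_4\le C(s^{4/3}B^{5/3}+sB^2)\le\tfrac12\lambda^2R^2+\kappa Z^2+Cs^8
\]
for small $s$. Choose $s_1$ so that also $Cs_1^3\le\lambda\kappa/60$, and add \eqref{mainterms}.
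\end{proof}

\begin{prop}[strict lower bound]\label{prop:lower0}
In case {\rm(D0)}, let $s\le s_1$ and assume \eqref{hyp}. Then
\[
 \liminf\cJ(\btau_h,v_h)/h\ge\lambda\Delta\bigl(H(s)+\kappa s^5/15\bigr).
\]
\end{prop}

\begin{proof}
Pass to a subsequence that realizes the lower limit, and let $K_h:=h^{-1}K(\cdot/h)$.
Lemma~\ref{lem:gradient}, \eqref{hyp} and Sobolev's inequality give $\|v_h\|_{L^8}\le Ch^{-1/2}$.
By inverse estimates, $\|v_h\|_{L^\infty}+\|\be\|_{L^\infty}\le Ch^{-3/4}$. Thus
$h\|\p_x\psi_h\|_{L^\infty}\to0$, and \eqref{kernelhyp} holds.

For almost every $t\in(1-\Delta,T)$, apply Lemma~\ref{lem:static} to the functions $\tau_{h,1}$,
$v_h$ and $\tau_{h,2}$ at time $t$, in the variable $(x+1)/h$. Outside $I$ we extend $v$ by its
end values and put $U=v$ and $G=v^2/2$. We take for $S$ the section of the set $A_h$ of
Lemma~\ref{lem:maxima}, with the points $x_h(t,\xi)$. For small $h$ the convolutions at these
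points do not involve the extension. The first two terms on the right of \eqref{static} sum to
$h^{-1}\|\be(t)\|_{L^2(I)}^2$. Integration in $t$ and \eqref{excess} give
\[
 \lambda\Delta\int_{-s'}^{s'}\omega(\xi)(s^2-\xi^2)\,d\xi
 \le\liminf\frac{\cJ(\btau_h,v_h)}h+2\Delta\,\frac{\lambda\kappa s^5}{30}.
\]
As $s'\to s$, the integral tends to $H(s)+2\kappa s^5/15$.
\end{proof}

\section{The cost of a shock II: a cheaper weak solution}\label{sec:upper}

\subsection{Postponing the shock}

Let $N\ge2$ be an integer and $\delta:=2s/N$. Assume that
\begin{equation}\label{small}
 N\sqrt{2\Delta}\le\delta^2 .
\end{equation}
Put
\[
 \Delta':=(1+\delta)\Delta,\qquad T':=1+\Delta',\qquad \gamma:=\sqrt{\Delta'},\qquad
 \xi_i:=-s+i\delta\quad(1\le i\le N-1).
\]
Then $T<T'\le\frac32$, $N\gamma\le\delta^2$ and $\gamma<\delta/2$. Let $Q':=(0,T')\times I$, with
inflow boundary $\Gamma'$. The affine functions
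\[
 B_\xi:=\ell_\xi-\tfrac12\Delta'(s^2-\xi^2)=\xi x+\tfrac12\xi^2(T'-t)-\tfrac12s^2\Delta',
 \qquad|\xi|\le s,
\]
solve $\p_t\psi+(\p_x\psi)^2/2=0$ and all agree at the point $(T',0)$. Note that
$B_{\pm s}=\ell_{\pm s}$.

Let $\mathcal A$ be the disjoint union of $[-s,s]$ and $\{1,\dots,N-1\}$. An index
$\alpha\in\mathcal A$ has the label $\xi(\alpha)=\xi$ if $\alpha=\xi$, and $\xi(\alpha)=\xi_i$ if
$\alpha=i$. Define
\[
 g^0_\xi:=\ell_\xi,\qquad g^0_i:=\max\{B_{\xi_i-\gamma},B_{\xi_i+\gamma}\},\qquad
 \psi^0:=\min_{\alpha\in\mathcal A}g^0_\alpha .
\]
Then $\p_x\psi^0$ is a weak solution of \eqref{burgers}. Its inadmissible jumps are the kinks of
the $g_i^0$, and they have size $2\gamma$.

\begin{lem}[geometry of $\psi^0$]\label{lem:geometry}
\begin{enumerate}
\item[(a)] $g_i^0>\psi^*$ on $\overline{\Gamma'}$ for all $i$.
\item[(b)] $\psi^0=\psi^*$ at $t=T'$.
\item[(c)] At a point with $t<T'$, the labels of two minimizing indices differ by less than
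$2\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $\xi\mapsto B_\xi$ is convex for $t\le T'$, so $g^0_\alpha\ge B_{\xi(\alpha)}$ for all
$\alpha$.

(a) At $t=0$, the mean of $B_{\xi_i\pm\gamma}$ is at least
$\ell_{\xi_i}+(\gamma^2-s^2\Delta')/2>\psi^*$. At $x=\pm1$ we have $|\p_\xi B_\xi|\ge\frac14$, so
$g_i^0>\min\{B_{-s},B_s\}\ge\psi^*$.

(b) At $t=T'$ the function $B_\xi$ is affine in $\xi$, so
$g_\alpha^0\ge\min\{B_{-s},B_s\}\ge\psi^*$. Clearly $\psi^0\le\psi^*$.

(c) Suppose that the labels satisfy $\xi'-\xi\ge2\delta$. Then $\xi<\xi_i-\gamma<\xi_i+\gamma<\xi'$
for some $i$. Strict convexity gives $g_i^0<\max\{B_\xi,B_{\xi'}\}\le\psi^0$, which is impossible.
\end{proof}

\subsection{Smoothing}

Equip $\mathcal A$ with Lebesgue measure on the interval and counting measure on the finite set.
For $\nu>0$ let
\[
 g_\xi:=\ell_\xi,\qquad
 g_i:=2\nu\log\bigl(e^{B_{\xi_i-\gamma}/2\nu}+e^{B_{\xi_i+\gamma}/2\nu}\bigr),\qquad
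 \Psi:=-2\nu\log\int_{\mathcal A}e^{-g_\alpha/2\nu}\,d\alpha ,
\]
and put $z:=\p_x\Psi$ and $r:=\p_t\Psi+z^2/2$.

\begin{prop}[smooth competitor]\label{prop:smooth}
Fix $s$, $N$ and $\Delta$ with \eqref{small}. For all sufficiently small $\nu$ the following hold
on $Q$, with an absolute constant $C$:
\begin{gather}
 |z|\le s,\quad |r|\le C\delta^2,\quad \nu|\p_x^2\Psi|\le|r|,\quad
 \nu|\p_t^2\Psi|\le Cs^2|r|,\quad \nu|D^2\Psi|\le C|r|,\label{pointwise}\\
 \int_Q(2-z^2)r^2\le\nu\Delta\bigl(H(s)+C\delta\bigr),\label{dissipation}\\
 \|r-\nu\p_x^2\Psi\|+\nu^2\|D^3\Psi\|\le C\delta(\nu\Delta)^{1/2}.\label{remainders}
\end{gather}
As $\nu\to0$, the function $\nu^{-1/2}|\curl\Psi-\bff(u)|$ stays bounded on $\Gamma$. It tends to
zero uniformly outside any neighborhood of the two points $(0,\pm s)$.
\end{prop}

\begin{proof}
At each point let $\av{\cdot}$ be the expectation for the probability measure on $\mathcal A$
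proportional to $e^{-g_\alpha/2\nu}d\alpha$. We write $O(\nu^\infty)$ for a quantity that is
uniformly smaller than every power of $\nu$. We have
$g^0_\alpha\le g_\alpha\le g_\alpha^0+2\nu\log2$, and $\ell_\xi$ is Lipschitz in $\xi$. Hence the
normalizing integral lies between $c\nu e^{-\psi^0/2\nu}$ and $Ne^{-\psi^0/2\nu}$. In particular
$\Psi\to\psi^0$ uniformly.

\emph{Derivatives.} Put $a_\alpha:=\p_xg_\alpha\in[-s,s]$ and $\sigma_\alpha:=2\nu\p_x^2g_\alpha$.
Then $|a_\alpha-\xi(\alpha)|\le\gamma$ and $\p_tg_\alpha=-(a_\alpha^2+\sigma_\alpha)/2$. For
$\alpha\in[-s,s]$ the function $g_\alpha$ is affine. For $\alpha=i$,
\begin{equation}\label{sigma}
 \sigma_i=\gamma^2\cosh^{-2}\frac{B_{\xi_i+\gamma}-B_{\xi_i-\gamma}}{4\nu},\qquad
 2\nu D^2g_i=\sigma_i(-\xi_i,1)^{\otimes2},\qquad \nu^2|D^3g_i|\le C\gamma\sigma_i .
\end{equation}
Differentiation gives $\nabla\Psi=\av{\nabla g}$ and
\begin{align*}
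 2\nu D^2\Psi&=\av{2\nu D^2g}-\Cov(\nabla g,\nabla g),\\
 4\nu^2D^3\Psi&=\av{4\nu^2D^3g}-3\operatorname{sym}\Cov(2\nu D^2g,\nabla g)
 +\av{(\nabla g-\av{\nabla g})^{\otimes3}} .
\end{align*}
In particular
\begin{equation}\label{rformula}
 z=\av a,\qquad r=-\tfrac12(\Var a+\av\sigma),\qquad
 \nu\p_x^2\Psi=\tfrac12(\av\sigma-\Var a)=r+\av\sigma .
\end{equation}
Let $y_\alpha:=|a_\alpha-z|+\sigma_\alpha^{1/2}$. Then $2|r|\le\av{y^2}\le4|r|$ and
$|\p_tg_\alpha+z^2/2|\le sy_\alpha$. These facts give the bounds on $z$ and on the second
derivatives in \eqref{pointwise}. They also give $\nu^2|D^3\Psi|\le C(\gamma|r|+\av{y^3})$.

By Lemma~\ref{lem:geometry}(c) and compactness, $g^0_\alpha+g^0_{\alpha'}-2\psi^0\ge c>0$ on
$\overline Q$ whenever the labels differ by at least $2\delta$. The product measure of such pairs
is therefore $O(\nu^\infty)$. For all other pairs $|a_\alpha-a_{\alpha'}|\le3\delta$. By Markov's
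inequality, $y\le5\delta$ outside a set of probability $O(\nu^\infty)$. Hence, on $Q$,
\begin{equation}\label{third}
 |r|\le C\delta^2,\qquad \nu^2|D^3\Psi|\le C\delta|r|+O(\nu^\infty).
\end{equation}

\emph{Boundary values.} On $\Gamma'$ the discrete indices have probability $O(\nu^\infty)$ by
Lemma~\ref{lem:geometry}(a). So, up to $O(\nu^\infty)$, $\curl\Psi$ is the mean of $\bff(\xi)$
for the density proportional to $e^{-\ell_\xi/2\nu}$ on $[-s,s]$. On $x=\pm1$ we have
$|\p_\xi\ell_\xi|\ge\frac12$, and the mean of $|\xi-u|$ is $O(\nu)$. On $t=0$ the density is a
Gaussian with center $-x$ and variance $2\nu$, restricted to $[-s,s]$. The mean of $|\xi-u|^2$ is
then $O(\nu)$ uniformly in $x$. The mean of $\xi-u$ is $O(\nu)$ uniformly away from $x=\pm s$.
This proves the last assertion, on all of $\Gamma'$.

\emph{Dissipation.} We have $\p_tz+z\p_xz=\p_xr$. Let $\eta(\xi)=\xi^2-\xi^4/12$ and
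$q'=\xi\eta'$. Multiplication by $\eta'(z)$ gives
\[
 \int_{Q'}(2-z^2)\,r\,\p_xz=\int_I\eta(z(0))-\int_I\eta(z(T'))
 -\int_0^{T'}\bigl[q(z)-\eta'(z)r\bigr]_{x=-1}^{x=1}dt .
\]
On $\Gamma'$, $z\to u$ and $r\to0$. By Lemma~\ref{lem:geometry}(b), $z(T')\to u(T')$ weakly, and
$\eta$ is convex on $[-s,s]$. So the upper limit of the right side is at most its value for $u$
with $r=0$. That value is the dissipation of the stationary shock,
$\Delta'(q(s)-q(-s))=\Delta'H(s)$.

By \eqref{sigma} and $\av\sigma^2\le\sum_i\sigma_i^2$,
\begin{equation}\label{sigmabound}
 \|\av\sigma\|_{L^2(Q')}^2\le CN\gamma^3\nu\le C\delta^2\nu\Delta .
\end{equation}
Inserting $\nu\p_xz=r+\av\sigma$ in the balance above, we obtain
\[
 \int_{Q'}(2-z^2)r^2\le\nu\Delta'H(s)+o(\nu)+C\delta(\nu\Delta)^{1/2}\|r\|_{L^2(Q')} .
\]
This gives first $\|r\|_{L^2(Q')}^2\le C\nu\Delta$ and then \eqref{dissipation}. Finally,
\eqref{remainders} follows from \eqref{rformula}, \eqref{third} and \eqref{sigmabound}.
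\end{proof}

\subsection{Interpolation}

\begin{prop}[upper bounds]\label{prop:upper}
Under \eqref{small} there are pairs in $\Sigma_h\times V_h$, with $v_h$ uniformly bounded, such
that
\[
 \limsup_{h\to0}\frac{\cJ(\btau_h,v_h)}h\le
 \begin{cases}
 \lambda\Delta\bigl(H(s)+Cs^7+C\delta\bigr)&\text{in case {\rm(D0)}},\\
 C\Delta\,\delta^{1/2}&\text{in case {\rm(D1)}}.
 \end{cases}
\]
The constant $C$ depends only on the mesh constants.
\end{prop}

\begin{proof}
Let $I_j$ be Lagrange interpolation in $S_j$. In both cases $\btau_h$ will be the curl of an
interpolant of $\Psi$, so $\divv\btau_h=0$. The function $v_h$ will interpolate $z$ or $z-zr$,
and $\nu$ will be a fixed multiple of $h$. Note that $\curl\Psi=(z,z^2/2-r)$, so
$|r|\le C|\curl\Psi-\bff(u)|$. On a boundary edge, both boundary residuals are therefore at most
$Ch$ plus $C$ times the maximum of $|\curl\Psi-\bff(u)|$ on that edge. By
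Proposition~\ref{prop:smooth} the boundary terms of $\cJ$ are $o(h)$. It remains to estimate
$\|\btau_h-\bff(v_h)\|^2$.

\emph{Case {\rm(D1)}.} Take $\nu=\delta^{1/2}h$, $\btau_h=\curl I_2\Psi$ and $v_h=I_1z$. Then
\[
 \|\btau_h-\bff(v_h)\|^2\le2\|r\|^2+Ch^4\|D^3\Psi\|^2
 \le C\Delta(\nu+\delta^2h^4\nu^{-3})\le C\Delta\,\delta^{1/2}h .
\]

\emph{Case {\rm(D0)}.} Take $\nu=\lambda h$, $\btau_h=\curl I_1\Psi$ and $v_h=I_1\tilde v$ with
$\tilde v:=z-zr$. Call a function \emph{negligible} if its $L^2$ norm is at most
$C\delta(\nu\Delta)^{1/2}$. By Proposition~\ref{prop:smooth}, the functions $h^2|D^3\Psi|$,
$h^2|D^2\Psi|^2$, $r^2$ and $r-\nu\p_x^2\Psi$ are negligible.

Since $\tilde v$ is a polynomial in $\nabla\Psi$, we have
$|D^2\tilde v|\le C(|D^3\Psi|+|D^2\Psi|^2)$. Hence $\bff(v_h)-\bff(\tilde v)$ is negligible. Let
$\Pi$ take the mean on each rectangle, let $(t_c,x_c)$ be its center, and put
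\[
 \mathbf p:=\bigl(-(x-x_c)\,\Pi\p_x^2\Psi,\ (t-t_c)\,\Pi\p_t^2\Psi\bigr).
\]
The expression $\btau_h-\curl\Psi-\mathbf p$ vanishes for quadratic $\Psi$, so it is negligible by
the Bramble--Hilbert lemma. Up to a negligible term, therefore,
\[
 \btau_h-\bff(v_h)=\tilde\be+\mathbf p,\qquad
 \tilde\be:=\curl\Psi-\bff(\tilde v)=r\,\bigl(z,\ z^2-1-\tfrac12z^2r\bigr).
\]
By \eqref{pointwise},
\[
 |\tilde\be|^2\le(1-z^2+s^4+C\delta)r^2,\qquad
 \|\mathbf p\|^2\le\lambda^2h^2\|\p_x^2\Psi\|^2+\lambda^2h_t^2\|\p_t^2\Psi\|^2
 \le(1+Cs^4)\|r\|^2 .
\]
Up to a negligible term, $\tilde\be=\nu\p_x^2\Psi\,(z,z^2-1)$. The gradient of the latter field,
multiplied by $h$, is negligible. By Poincar\'e's inequality, $\tilde\be-\Pi\tilde\be$ is
negligible. Since $\Pi\mathbf p=0$, the cross term satisfies
$|(\tilde\be,\mathbf p)|\le C\delta\nu\Delta$. Altogether,
\[
 \|\btau_h-\bff(v_h)\|^2\le(1+Cs^4)\int_Q(2-z^2)r^2+C\delta\nu\Delta ,
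\]
and \eqref{dissipation} finishes the proof.
\end{proof}

\subsection{Failure of the entropy selection}

\begin{thm}[the minimizers miss the entropy solution]\label{thm:main}
Let $u$ be the entropy solution for the ramp \eqref{ramp}. In case {\rm(D1)} let
$0<s\le\frac12$. In case {\rm(D0)} let $0<s\le s_0$, where $s_0>0$ depends only on the bounds for
$h_t/h$. There is $\Delta_0>0$, depending only on $s$, the degree and the mesh constants, with
the following property. For every $T\in(1,1+\Delta_0)$, all boundary weights, and every family of
discrete minimizers,
\[
 \liminf_{h\to0}\|v_h-u\|_{L^1((0,1)\times I)}>0 .
\]
\end{thm}

\begin{proof}
Otherwise a subsequence of discrete minimizers satisfies \eqref{hyp}, by Lemma~\ref{lem:basic}.
Let $C$ be the constant of Proposition~\ref{prop:upper}.

In case (D1), choose $N$ so large that $C\delta^{1/2}<cs^4$, with $c$ from
Proposition~\ref{prop:lower1}. In case (D0), choose $s_0\le\min\{s_1,\frac12\}$ with
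$Cs_0^2\le\kappa/60$, and then $N$ with $C\delta\le\kappa s^5/60$. In both cases choose
$\Delta_0$ so that \eqref{small} holds for $\Delta<\Delta_0$. The upper bound of
Proposition~\ref{prop:upper} is then strictly smaller than the lower bound of
Proposition~\ref{prop:lower1} or~\ref{prop:lower0}. This contradicts minimality up to $o(h)$.
\end{proof}

\begin{cor}[convergence to a wrong weak solution]
In case {\rm(D0)} of Theorem~\ref{thm:main}, every sequence of discrete minimizers with $h\to0$
has a subsequence that converges in $L^1(Q)$. Every such limit is a weak solution with the
initial and inflow data of $u$, and it differs from $u$ on a subset of $\{t<1\}$ of positive
measure.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:compact} and~\ref{thm:main}.
\end{proof}

\section{Selection by a penalty}\label{sec:penalty}

We return to general data satisfying Assumption~\ref{assum}. Lemma~\ref{lem:potential} says that
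a small value of $\cJ$ keeps $\psi$ from rising above $\psi^*$. It does not keep $\psi$ from
falling below $\psi^*$, as $\psi^0$ does. The missing half is supplied by
\[
 \cJ_\eps(\btau,v):=\cJ(\btau,v)+\eps W(v),\qquad W(v):=\int_Q(T-t)v^2 .
\]
This is again a least-squares functional that uses only the data. For an arbitrary nonempty set
$\mathcal X$ of admissible pairs let
\[
 \mathcal E:=\inf_{(\btau,v)\in\mathcal X}\bigl(\cJ(\btau,v)+\|v-u\|^2\bigr).
\]

\begin{thm}[convergence to the entropy solution]\label{thm:penalty}
Let $0<\eps\le1$ and $\mathcal E\le\eps$. If $(\btau,v)\in\mathcal X$ satisfies
$\cJ_\eps(\btau,v)\le\inf_{\mathcal X}\cJ_\eps+\eps^2$, then
\[
 \int_Q(T-t)(v-u)^2\le C\bigl(\eps+\mathcal E/\eps\bigr)^{1/2},
\]
with $C$ independent of $\mathcal X$ and $\eps$.
\end{thm}

\begin{proof}
Let $\mu:=\eps+\mathcal E/\eps\le2$. By \eqref{phi}, integration by parts in $t$, and
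\eqref{onesided},
\[
 W(v)-W(u)=2\int_Q(T-t)(b-e_2-\p_t\phi)\ge-2\int_Q\phi-C\cJ^{1/2}
 \ge2\|\phi\|_{L^1}-C\cJ^{1/2}.
\]
Choose $(\btau',v')\in\mathcal X$ with $\cJ(\btau',v')+\|v'-u\|^2\le\mathcal E+\eps^2$. Then
$W(v')-W(u)\le C\|v'-u\|$. Comparing the two pairs gives
\[
 \cJ+2\eps\|\phi\|_{L^1}\le C\eps\cJ^{1/2}+C(\mathcal E+\eps^2),\qquad\text{hence}\qquad
 \cJ^{1/2}+\|\phi\|_{L^1}\le C\mu .
\]
Let $D^2:=\int_Q(T-t)(v-u)^2$. Multiply the last identity in \eqref{phi} by $T-t$ and integrate
by parts. Since the variation of $u(t,\cdot)$ is bounded,
\[
 D^2\le C\mu+C\int_0^T(T-t)\|\phi(t)\|_{L^\infty(I)}\,dt .
\]
For $0<l\le2$ we have
$\|\phi(t)\|_{L^\infty}\le l^{-1}\|\phi(t)\|_{L^1}+l^{1/2}\|\p_x\phi(t)\|_{L^2}$. With
$\p_x\phi=v-u+e_1$ this yields $D^2\le C\bigl(\mu/l+l^{1/2}(D+\mu)\bigr)$. Take $l=\mu^{1/2}$ and
use Young's inequality.
\end{proof}

\begin{cor}[finite element and neural classes]
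In cases {\rm(D0)} and {\rm(D1)}, the penalized minimizers converge to $u$ in
$L^2((0,t)\times I)$ for every $t<T$, provided that $\eps\to0$ and $h/\eps\to0$. For
$\eps=h^{1/2}$ the error is $O(h^{1/8})$. The same holds for every class of admissible pairs that
contains $\curl S_1\times S_1$ on a shape-regular quasi-uniform triangulation of size $h$.
\end{cor}

\begin{proof}
Lemma~\ref{lem:basic} gives $\mathcal E\le Ch$.
\end{proof}

Every function in $S_1$ on a triangulation is a ReLU network \cite{HLXZ}. The corollary therefore
covers both $H(\divv)$ classes of \cite{Zhang}, with sufficiently large ReLU networks for the
potential and for $v$.

\begin{rem}[size of the penalty]
The threshold $\eps\sim h$ cannot be lowered. In the proof of Theorem~\ref{thm:main} the two
bounds differ by a fixed multiple of $h$, and $W$ is bounded on the competitors. So the
conclusion of that theorem persists for the penalized minimizers when $\eps\le ch$ with $c$
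small.
\end{rem}

\section{Concluding remarks}

The discretization does make a choice among the weak solutions of the flux least-squares
formulation. The choice is correct for Lipschitz solutions, and it can be wrong as soon as a
shock forms. One additional quadratic term makes it correct, for finite elements and for neural
classes alike.

Theorem~\ref{thm:main} concerns global minimizers, up to $o(h)$, and final times near the
breaking time. It gives no useful lower bound for the size of the error, and it says nothing
about the local minimizers that a Gauss--Newton iteration may find. It is thus compatible with
the good results reported in \cite{DMMO,KM}. We have not treated lowest-order elements on
triangles. The penalty relies on the convexity of the flux and on having one space dimension.

\end{document}
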